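# User-Dependent Channel Quality in Multi-User Bandits: Minimax Regret Is Quadratic, up to Logarithms, Even When Users Know Their Own Qualities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study U users who share K ≥ U channels for n slots and interact only through collisions. The availability of a channel is common to all users, but its quality depends on the user. Let L = ln((n+1)K). For large U, on memoryless channels of availability π, every policy has worst-case regret Ω(min{ηπUn, U²/L}) when qualities differ between users by at most η ≤ 1/2. This holds even if the users know their own qualities exactly and have pre-allocated ranks and shared randomness. Conversely, anonymous users with this knowledge, a known horizon and unrestricted computation achieve regret O(U²L⁴). If K ≥ 2L/π, this upper bound also holds on stationary restless channels of availability π, however slowly they mix. For memoryless channels with binary qualities and 1/π ≤ n ≤ U/π, the best guaranteed fraction of the optimal throughput is √(πn/U), up to logarithmic factors in the value and in the range.**

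***Index Terms*—Cognitive radio, multi-user bandits, regret lower bounds, information complexity, assignment problem.**

## I. Introduction

### A. Availability, Quality and Distributed Access

Modi, Mary and Moy [1] rate a channel by two criteria. Its availability is set by the primary users. Its quality reflects the interference that a secondary user measures on it. Their model therefore assigns a mean reward to each pair of a channel i and a user j.

Their regret analysis, however, uses one ranking of the channels for all users. Coordination is then only a matter of breaking symmetry. Under perfect knowledge of the means, Lemma 1 of [1], taken from [2], bounds the expected number of collisions by $U\big[\binom{2U-1}{U}-1\big]$. Pre-allocated ranks reduce this cost to zero.

We ask how good such guarantees can be when the index j is kept. We grant each user an oracle for its own qualities, so that no better detector or index can help. A nearly quadratic cost remains, however slightly the users differ.

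### B. Related Work

User-dependent rewards were handled by auctions with explicit messages in [4], and by perturbed game dynamics in [5]. Deliberate collisions were used to carry bits in [6]. The policies in [7]–[9] use such signalling to collect the U×K table of estimates at one user or at all of them. A user receives one bit per slot, so this takes order UK slots and contributes a term of order at least U²K to the regret bounds. The lower bounds for this setting surveyed in [10] come from centralized learning and vanish when the means are known.

Dobzinski, Nisan and Oren [11] studied matching when each agent knows its own edges and all messages are public. With short messages, they found a square-root approximation ratio for one round, and near-optimality after logarithmically many rounds. Our hard instance, which hides rare channels among popular ones, and the request rule in Theorem 4 follow their ideas. With collision feedback, we show that nearly U rounds are needed for any constant ratio.

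Lemma 1 below adapts the information-theoretic analysis of set disjointness. It uses the Hellinger argument of [12] and the conditioning of [13]. Related bounds for small success probability and for search appear in [14] and [15].

Blikstad et al. [16] used cutting planes to solve bipartite matching with communication nearly linear in the number of vertices, here U+K. Algorithm 1 combines their idea with the annealed densities of Kalai and Vempala [17].

### C. Contributions

- We prove a regret lower bound of order min{ηπUn, U²/L} under perfect knowledge, for large U and memoryless channels. The new step is Lemma 2, which bounds the information exchanged by the spectrum wasted. Slow signalling therefore saves at most a logarithmic factor.
- We give a policy that reveals only O(U log n) entries of the table, whatever K is. It reduces the coordination cost from order U²K to U²L⁴ when the channels have a common availability π and either are memoryless or number at least 2L/π.
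- For binary qualities and memoryless channels, we determine up to logarithms how fast the throughput can rise.

To our knowledge, no superlinear lower bound under perfect knowledge was known for arbitrary collision-based policies.

### D. Paper Structure

Section II gives the model, Section III the lower bounds and Section IV the policies. Section V compares the bounds and Section VI concludes. The main proofs are in the appendices.

## II. Model and Problem Formulation

### A. System Model

Let 2 ≤ U ≤ K. Channel i has a state $S_i(t)\in\{0,1\}$, where 1 means free. The K state processes are independent stationary Markov chains, which evolve whether or not they are sensed. Write $\pi_i=\mathbb P(S_i(t)=1)$, and let $p_i$ be the probability of moving from busy to free.

A channel is *memoryless* if its states are i.i.d., in which case $p_i=\pi_i$. All ten channels in Table II of [1] are memoryless.

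In slot t, user j selects a channel $A_j(t)$ and observes its state. If it is free, the user transmits and receives a bit $C_j(t)$, equal to 1 when another user selected the same channel. On a busy channel, $C_j(t)=0$. A user alone on a free channel i earns an independent reward in [0,1] with mean $G^{i,j}$, the *quality*. All other users earn nothing.

Put $\mu_{i,j}=\pi_iG^{i,j}$ and $\mu^*=\max_\sigma\sum_j\mu_{\sigma(j),j}$, where σ ranges over injective assignments. The regret is

$$\Phi(n)=n\mu^*-\mathbb E[\text{total reward in slots }1,\dots,n].$$

For common qualities, this is the regret of [1].

### B. Knowledge of the Users

Under *perfect knowledge*, user j knows U, K, n, the transition probabilities and its own qualities $(G^{i,j})_i$. It does not know the qualities of other users. The users share the slot clock and the channel labels, and local computation is unrestricted.

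Our lower bounds also allow distinct ranks and shared randomness. Theorems 3 and 4 use neither.

Throughout, $L=\ln((n+1)K)$, information is measured in nats, and c, C denote positive absolute constants.

## III. Lower Bounds under Perfect Knowledge

For 0 < η ≤ 1/2, let $\mathcal C(\eta)$ be the following class. All channels are memoryless with availability π. The qualities satisfy $G^{i,j}\in\{\frac12,\frac12+\eta\}$ for i ≤ U, and $G^{i,j}=0$ for i > U.

**Theorem 1** (Regret). *Let U ≥ C. For every policy, some instance in $\mathcal C(\eta)$ has*

$$\Phi(n)\ge c\min\{\eta\pi Un,\ U^2/L\}.$$

*If K = U and the policy has regret below ηπUn/32 throughout $\mathcal C(\eta)$, then on some instance its expected number of colliding transmissions is at least cU²/L.*

*Proof:* See Appendix C. ∎

On memoryless channels no slot has negative expected regret. Applying the theorem to the first ⌈U/(ηπ)⌉ slots thus gives regret at least $cU^2/\ln(K/(\eta\pi))$ at every longer horizon. For η = 0, ranked users have zero regret.

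**Theorem 2** (Early throughput). *Let all channels be memoryless with availability π. For every policy, there are qualities in {0,1}, with $\mu^*>0$, for which the expected total reward is at most*

$$C\sqrt{\frac{1+\pi nL}{U}}\;n\mu^*.$$

*Proof:* See Appendix C. ∎

Both proofs use one random instance, in which rewards equal their means. Fix an integer 1 ≤ d ≤ U/4, and put m = ⌊U/d⌋ and ε = 1/(4d). Label dm of the first U channels by pairs $(\ell,x)\in[d]\times[m]$.

Draw $Z_1,\dots,Z_d$ independently and uniformly from [m], and call the channels $(\ell,Z_\ell)$ *popular*. Given Z, draw independently for all j and ℓ

$$X_{j,\ell}=\begin{cases}0&\text{with probability }1/2,\\ Z_\ell&\text{with probability }1/2-\varepsilon,\\ x&\text{with probability }\varepsilon/(m-1),\ \text{for each }x\in[m]\setminus\{Z_\ell\}.\end{cases}$$

User j *prefers* the channels $(\ell,X_{j,\ell})$ with $X_{j,\ell}\ne0$, and its qualities will be a function of $X_j$. A preferred channel that is not popular is *rare* for j. Let ν be the size of a largest matching of users to preferred channels.

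Let ω collect all coins of the policy and the entire state process. Put $Y_j(t)=A_j(t)$ if that channel is free, and $Y_j(t)=0$ otherwise. Define

$$\Pi_j=(Y_j(t),C_j(t))_{t\le n},\qquad I_j=I(X_j;\Pi_j\mid Z,\omega)+I(Z;\Pi_j\mid X_j,\omega).$$

Thus $I_j$ is the information that user j sends and receives.

**Lemma 1** (Rare channels require information). *We have $\mathbb E\nu\ge U/16$. For every j and t ≤ n,*

$$\mathbb P(A_j(t)\text{ is rare for }j)\le(2+24I_j)/d.$$

*Proof:* See Appendix A. ∎

**Lemma 2** (Information requires waste). *Let all channels be memoryless with availability π. Let $V_t$ count the channels i ≤ U that nobody selects in slot t, and put $W=\pi\sum_{t\le n}\mathbb EV_t$. Then*

$$\sum_jI_j\le10LW+2U.$$

*Proof:* See Appendix B. ∎

## IV. Distributed Access Policies

A busy channel hides collisions, so signalling needs diversity in frequency or in time.

**Condition 1.** *The users know a number λ ∈ (0,1], and agree on one of the following cases, which holds:*

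*(a) $\lambda\le\pi_i$ for all i, and K ≥ 2L/λ;*

*(b) $\lambda\le p_i$ for all i.*

Case (a) places no restriction on mixing. For memoryless channels of availability π, case (b) holds with λ = π.

We group slots into *steps*. In each step, every user follows one of K *cells*:

- In case (a), a step has ⌈2L/λ⌉ slots, and cell k uses channel k+s modulo K in the s-th slot.
- In case (b), a step has ⌈2L/λ⌉+1 slots, and cell k stays on channel k.

Different cells never meet. A user therefore learns whether it is alone in its cell, unless the cell is busy throughout the step. In that event we call the cell *blind*.

Let J = ⌈log₂ n⌉, and let $w_{ij}$ be $\mu_{i,j}$ rounded down to a multiple of $2^{-J}$. For a set $\mathcal B$ of revealed entries and $u\in\mathbb R_+^U$, define

$$q_i(u)=\max\big(\{0\}\cup\{w_{ij}-u_j:(i,j)\in\mathcal B\}\big),\qquad \varphi_{\mathcal B}(u)=\sum_ju_j+\sum_iq_i(u).$$

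The number $q_i(u)$ acts as the price of channel i.

**Algorithm 1** (Assignment by annealed prices)

1. Acquire distinct ranks by musical chairs [3] on cells 1,…,U. Set $\mathcal B=\emptyset$ and β = 1.
2. Compute the means $\bar u_j$ of $u_j$ and $\bar q_i$ of $q_i(u)$ under the density proportional to $e^{-\beta\varphi_{\mathcal B}(u)}$ on $\mathbb R_+^U$.
3. Each user j looks for an i with $w_{ij}>\bar u_j+\bar q_i+1/\beta$. If there is such an entry, announce one to all users through the cells, add it to $\mathcal B$, and return to line 2.
4. Otherwise, if $\beta<2^J$, double β and return to line 2.
5. Extend a maximum-weight matching of $\mathcal B$ to an assignment by a fixed rule, and use it until slot n.

**Lemma 3** (Few entries suffice). *Lines 2–4 reveal at most 6U(J+1) entries. The final matching has weight within $2U2^{-J}$ of the optimum for w.*

*Proof:* See Appendix D. ∎

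**Theorem 3** (Regret of Algorithm 1). *Under perfect knowledge and Condition 1, for arbitrary qualities,*

$$\Phi(n)\le CUL^4\mu^*/\lambda+4U.$$

*Proof:* See Appendix D. ∎

**Theorem 4** (The square-root law is attained). *Assume perfect knowledge, Condition 1, a common availability π, qualities in {0,1} and n ≥ CL²/λ. Some policy has expected total reward at least*

$$c\min\Big\{1,\ \frac1L\sqrt{\frac{\lambda n}{U}}\Big\}\,n\mu^*.$$

*Proof:* See Appendix E. ∎

## V. Comparison of the Bounds

**Corollary 1.** *Assume perfect knowledge, U ≥ C and n ≥ U/π. Over memoryless channels of availability π with arbitrary qualities, the minimax regret lies between cU²/L and CU²L⁴. If K ≥ 2L/π, the same holds over all stationary restless channels of availability π.*

*Proof:* Use Theorem 1 with η = 1/2, and Theorem 3 with λ = π and $\mu^*\le\pi U$. ∎

On $\mathcal C(\eta)$, placing the user of rank j on channel j costs at most ηπUn. For ranked users, Theorem 1 is therefore tight within a factor O(L⁵) for all η, π, K and n.

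**Corollary 2.** *On $\mathcal C(\eta)$, suppose the users know η and π but not their qualities, and must learn these from their rewards. Regret $CU^2(L^4+L/\eta^2)$ is achievable.*

*Proof:* After line 1, let the users rotate over channels 1,…,U for $s=\lceil32L/(\pi\eta^2)\rceil$ full turns. This costs at most πU²s. By the Chernoff and Hoeffding bounds, a given quality is estimated to within less than η/2, and so identified, except with probability

$$e^{-\pi s/8}+2e^{-\pi s\eta^2/4}\le3e^{-8L}.$$

Hence all U² qualities are identified except with probability 1/(nU), which adds at most 1 to the regret. Then continue with Algorithm 1. ∎

Thus, for fixed η, large U and n ≥ U/(ηπ), even exact quality sensing improves the minimax regret on $\mathcal C(\eta)$ by at most a factor O(L⁵).

## VI. Conclusion

When quality depends on the user, a quadratic worst-case cost, up to logarithms, remains after each user has learned everything about its own channels. Under the assumptions of Corollary 1, this cost depends only logarithmically on K and needs no bound on the mixing times.

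We have not optimized the constants or the powers of L. Algorithm 1 signals through deliberate collisions, which the policy of [1] does not do, and we make no claim about its computational cost. The lower bounds use memoryless channels, so particular channels with memory may be easier.

## Appendix A: Proof of Lemma 1

**Size of the matching.** The expected number of pairs (i,j) with i rare for j is Udε = U/4. Condition on one such pair. The expected number of other rare pairs with the same user is at most dε = 1/4. Since d(m−1) ≥ U−2d ≥ U/2, the expected number with the same channel is at most Uε/(m−1) ≤ 1/2.

So the pair is isolated with probability at least 1/4. Isolated pairs form a matching, and $\mathbb E\nu\ge U/16$.

**Product structure.** Fix j and ω, and write X and Π for $X_j$ and $\Pi_j$. The bound is affine in the information, so we may average over ω at the end. We have

$$\mathbb P(\Pi=\tau\mid X,Z)=a_\tau(X)\,b_\tau(Z).\tag{1}$$

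Here $a_\tau(X)$ indicates that user j, given the collision bits in τ, produces the symbols $Y_j$ in τ. The factor $b_\tau(Z)$ is the probability that the other users, facing those symbols, produce those bits. Their inputs are independent of X given Z.

Let $D_\ell=(X_{<\ell},Z_{>\ell})$ and

$$\alpha_\ell=I(X_\ell;\Pi\mid Z_\ell,D_\ell),\qquad \gamma_\ell=I(Z_\ell;\Pi\mid X_\ell,D_\ell).$$

The pairs $(X_\ell,Z_\ell)$ are independent. Hence $\alpha_\ell\le I(X_\ell;\Pi\mid Z,X_{<\ell})$ and $\gamma_\ell\le I(Z_\ell;\Pi\mid X,Z_{>\ell})$. The chain rule gives

$$\sum_\ell(\alpha_\ell+\gamma_\ell)\le I_j.\tag{2}$$

**One coordinate.** Fix ℓ and $D_\ell$. Let $P_{xz}$ be the law of Π given $(X_\ell,Z_\ell)=(x,z)$. The remaining variables $X_{>\ell}$ and $Z_{<\ell}$ are independent, with laws that do not depend on (x,z). By (1), $P_{xz}(\tau)=a'_\tau(x)b'_\tau(z)$ for some nonnegative factors.

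Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$. The product form gives $h(P_{xz},P_{0x})=h(P_{xx},P_{0z})$ for $x,z\in[m]$. Two triangle inequalities yield

$$h(P_{xz},P_{xx})\le2h(P_{xx},P_{0x})+h(P_{0x},P_{0z}).\tag{3}$$

Since $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$, any three laws satisfy

$$h^2(P,P')\le\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q).\tag{4}$$

Now average over $D_\ell$ and over a uniform pair of distinct $x,z\in[m]$. Mutual information is the mean divergence of the conditional laws from their mixture, so we apply (4) with Q equal to that mixture.

- Given $Z_\ell=x$, the values $X_\ell=x$ and $X_\ell=0$ each have probability at least 1/4. Hence $\mathbb Eh^2(P_{xx},P_{0x})\le4\alpha_\ell$.
- The event $X_\ell=0$ has probability 1/2 and leaves $Z_\ell$ uniform. Hence $\mathbb Eh^2(P_{0x},P_{0z})\le4\gamma_\ell$.

Using $(2a+b)^2\le6a^2+3b^2$ in (3), we get

$$\mathbb Eh^2(P_{xz},P_{xx})\le24(\alpha_\ell+\gamma_\ell).\tag{5}$$

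**The selected channel.** Let $f^\ell_{xz}$ be the probability that $A_j(t)=(\ell,x)$, given $D_\ell$ and $(X_\ell,Z_\ell)=(x,z)$. The action is a function of (X,Π). By (1), $f^\ell_{xz}=\sum_\tau P_{xz}(\tau)\kappa_x(\tau)$, where $\kappa_x(\tau)\in[0,1]$ does not depend on z. Minkowski's inequality then gives

$$f^\ell_{xz}\le2f^\ell_{xx}+4h^2(P_{xz},P_{xx}).$$

The probability that $A_j(t)$ is both preferred and popular is $(\frac12-\varepsilon)\sum_\ell\mathbb Ef^\ell_{xx}$. Therefore $\sum_\ell\mathbb Ef^\ell_{xx}\le4$. With (2) and (5),

$$\mathbb P(A_j(t)\text{ is rare})=\varepsilon\sum_\ell\mathbb Ef^\ell_{xz}\le\frac{8+96I_j}{4d}.\qquad∎$$

## Appendix B: Proof of Lemma 2

**An entropy bound.** Suppose a variable T takes at most K+1 values and differs with probability p from a guess based on $\mathcal F$. The binary entropy of p is at most $p\ln(n+1)+\ln(1+1/n)$, by comparison with the Bernoulli(1/(n+1)) law. Fano's inequality gives

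$$H(T\mid\mathcal F)\le pL+1/n.\tag{6}$$

**A variance bound.** If N is a sum of independent Bernoulli variables $B_j$, then

$$\operatorname{Var}N\le2\,\mathbb E|N-e|\qquad\text{for }e\in\{0,1\}.\tag{7}$$

When e = 0 or $\mathbb EN\ge2$, this follows from $\operatorname{Var}N\le\mathbb EN$. Otherwise, let $\theta_j=\mathbb EB_j$. Splitting according to whether $N-B_j=0$ gives

$$\theta_j(1-\theta_j)\le\mathbb P(B_j=1,N\ge2)+\theta_j\mathbb P(N=0).$$

Summing over j yields $\operatorname{Var}N\le\mathbb E[N\mathbf 1_{N\ge2}]+2\mathbb P(N=0)\le2\,\mathbb E|N-1|$.

**Information sent.** Let Y be the array of all $Y_j(t)$. It determines every $\Pi_j$. The $X_j$ are independent given (Z,ω), so

$$\sum_jI(X_j;\Pi_j\mid Z,\omega)\le I(X_1,\dots,X_U;Y\mid Z,\omega)\le\sum_{t,j}H(Y_j(t)\mid\mathcal F_t),\tag{8}$$

where $\mathcal F_t=(Z,\omega,Y(1),\dots,Y(t-1))$.

Given ω, a value of the past array fixes all collision bits. The event that this value occurs is therefore an intersection of separate conditions on the $X_j$. Consequently, $Y_1(t),\dots,Y_U(t)$ are independent given $\mathcal F_t$.

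Let $\theta_{ij}=\mathbb P(Y_j(t)=i\mid\mathcal F_t)$, and guess $Y_j(t)$ by its conditional mode. The error probability is at most the probability that two independent copies differ. If they differ, one is nonzero, so this probability is at most $2\sum_{i\ge1}\theta_{ij}(1-\theta_{ij})$.

Let $N_i$ count the users who select channel i in slot t, and put $e_i=\mathbf 1_{i\le U}$. By (7), the conditional expected number of wrong guesses is at most

$$2\sum_iS_i(t)\operatorname{Var}(N_i\mid\mathcal F_t)\le4\sum_iS_i(t)\,\mathbb E\big[|N_i-e_i|\,\big|\,\mathcal F_t\big].$$

Since $\sum_i(N_i-e_i)=0$, we have $\sum_i(N_i-e_i)^+=V_t$ and $\sum_i|N_i-e_i|=2V_t$. Unconditionally, the states in slot t are independent of the selections in that slot. The expected number of wrong guesses is thus at most $8\pi\mathbb EV_t$. By (6), the sum in (8) is at most 8LW+U.

**Information received.** Given $(X_j,\omega)$, the collision bits of user j determine $\Pi_j$. Hence

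$$I(Z;\Pi_j\mid X_j,\omega)\le\sum_tH(C_j(t)).$$

Moreover, $\sum_jC_j(t)\le2\sum_iS_i(t)(N_i-e_i)^+$, and the right side has mean $2\pi\mathbb EV_t$. Applying (6) with the guess 0 bounds the total information received by 2LW+U. ∎

## Appendix C: Proofs of Theorems 1 and 2

Let $M_t\le\nu$ count the users who are alone on a preferred channel in slot t. At most d of them use popular channels. Lemma 1 gives

$$\mathbb EM_t\le d+\frac{2U+24\sum_jI_j}{d}.\tag{9}$$

**Theorem 1.** Take d = ⌊U/64⌋ ≥ U/128. Give each user quality 1/2+η on its preferred channels, 1/2 on the other channels i ≤ U, and 0 elsewhere.

Any matching to preferred channels extends to a bijection onto the first U channels. Hence $\mu^*=\pi(U/2+\eta\nu)$. Given the selections, the mean reward in slot t is at most $\pi((U-V_t)/2+\eta M_t)$. Averaging over the instance,

$$\mathbb E\Phi(n)\ge\frac W2+\pi\eta\sum_t\mathbb E(\nu-M_t).\tag{10}$$

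Both terms are nonnegative. By (9) and Lemma 2,

$$\mathbb EM_t\le\frac U{64}+\frac{128\,(50U+240LW)}U.$$

If U is large and W ≤ cU²/L for a small c, the right side is at most U/32. Then (10) is at least πηUn/32, because $\mathbb E\nu\ge U/16$. Otherwise, (10) is at least cU²/(2L). Some instance has regret at least the average.

Under the hypothesis of the second claim, the first case is excluded, so W > cU²/L. When K = U, at least $\sum_i(N_i-1)^+=V_t$ users share a channel in slot t. The expected number of colliding transmissions is therefore at least W. ∎

**Theorem 2.** Put a = 1+πnL. If a > U/64, the claim is trivial, since on memoryless channels the mean reward per slot is at most $\mu^*$.

Otherwise, take $d=\lceil\sqrt{Ua}\rceil\le U/4$. Give quality 1 to preferred channels and 0 to all others, so that $\mu^*=\pi\nu$.

Each of $Y_j(t)$ and $C_j(t)$ is nonzero with probability at most π. Given (Z,ω) and the past of $\Pi_j$, the bit $C_j(t)$ depends on $X_j$ only through $Y_j(t)$, by the product form (1). The information sent is thus at most $\sum_tH(Y_j(t))$. As in Appendix B, the information received is at most $\sum_tH(C_j(t))$. By (6), $I_j\le2a$.

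Now (9) gives

$$\mathbb EM_t\le d+50Ua/d\le52\sqrt{Ua}\le832\sqrt{a/U}\;\mathbb E\nu.$$

The expected total reward is $\pi\sum_t\mathbb EM_t$. Instances with ν = 0 contribute to neither side, so the claimed bound holds on some instance with ν > 0. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 3

We use two facts from [18]. Linear images of log-concave laws are log-concave. A real variable T with a log-concave density satisfies $\mathbb P(T\ge\mathbb ET)\le1-1/e$.

**Lemma 3.** Let $\mathrm{opt}(\mathcal B)$ be the maximum weight of a matching in $\mathcal B$, and let opt be this value for the whole table. Linear programming duality for bipartite matching gives $\min_{u\ge0}\varphi_{\mathcal B}(u)=\mathrm{opt}(\mathcal B)$. Define

$$F(\mathcal B,\beta)=\int_{\mathbb R_+^U}e^{-\beta\varphi_{\mathcal B}(u)}du,\qquad \Psi=\ln F(\mathcal B,\beta)+\beta\,\mathrm{opt}+U\ln\beta.$$

Initially F = 1, so Ψ = opt ≤ U.

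*The potential is nonnegative.* Let $u^\circ$ be a minimizer for the whole table. For v ≥ 0, we have $\varphi_{\mathcal B}(u^\circ+v)\le\mathrm{opt}+\sum_jv_j$. Hence $F\ge e^{-\beta\,\mathrm{opt}}\beta^{-U}$, and Ψ ≥ 0.

*Revealing an entry.* Adding (i,j) increases $\varphi_{\mathcal B}$ by $(w_{ij}-u_j-q_i(u))^+$. Let u have the current density, and let ξ be an independent exponential variable of rate β. Then F is multiplied by

$$\mathbb Ee^{-\beta(w_{ij}-u_j-q_i(u))^+}=\mathbb P(u_j+y\ge w_{ij}),\qquad y=q_i(u)+\xi.$$

On the convex set $\{u\ge0,\ y\ge q_i(u)\}$, the pair (u,y) has density proportional to

$$\exp\Big(-\beta\Big[\sum_ku_k+\sum_{i'\ne i}q_{i'}(u)+y\Big]\Big).$$

This density is log-concave. So $u_j+y$ is log-concave, and its mean is $\bar u_j+\bar q_i+1/\beta<w_{ij}$. The multiplier is therefore at most 1−1/e, and Ψ falls by more than 0.45.

*When no entry qualifies.* Let $u^*$ minimize $\varphi_{\mathcal B}$, and put $g(\beta)=e^{\beta\,\mathrm{opt}(\mathcal B)}F(\mathcal B,\beta)$. For 0 < θ < 1, the substitution $u\mapsto u^*+\theta(u-u^*)$ and convexity give $g(\beta/\theta)\ge\theta^Ug(\beta)$. Thus $\beta^Ug(\beta)$ is nondecreasing. Its logarithmic derivative yields the inequality of [17],

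$$\sum_j\bar u_j+\sum_i\bar q_i=\mathbb E\varphi_{\mathcal B}(u)\le\mathrm{opt}(\mathcal B)+U/\beta.$$

If no entry qualifies in line 3, then $(\bar u_j+1/\beta)_j$ and $(\bar q_i)_i$ are dual feasible for the whole table. Hence

$$\mathrm{opt}\le\mathrm{opt}(\mathcal B)+2U/\beta.\tag{11}$$

At $\beta=2^J$, this is the claimed accuracy.

*Doubling β.* We have $F(\mathcal B,2\beta)\le e^{-\beta\,\mathrm{opt}(\mathcal B)}F(\mathcal B,\beta)$. By (11), a doubling raises Ψ by at most (2+ln 2)U < 2.7U. There are J doublings, so at most (1+2.7J)U/0.45 ≤ 6U(J+1) entries are revealed. ∎

**Theorem 3.** In case (a), a cell visits distinct channels, each free with probability at least λ. The channels are independent, so the cell is blind with probability at most $e^{-2L}$. In case (b), the Markov property gives the same bound. There are at most Kn pairs of a cell and a step, so

$$\mathbb P(\text{some cell is blind})\le1/(nK).\tag{12}$$

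Consider the *ideal run*, in which users always learn whether they are alone in their cell. It depends on their coins but not on the channel states. The real run agrees with it outside the event in (12).

*Ranks.* For ⌈eU ln(nU²)⌉ steps, each unranked user enters a uniform cell among 1,…,U and keeps it if alone. With k unranked users, each succeeds with probability

$$(k/U)(1-1/U)^{k-1}\ge1/(eU).$$

All users are therefore ranked except with probability 1/(nU).

*Announcements.* A user sends the bit 1 by entering the receiver's cell, and 0 by staying in its own. Disjoint pairs can communicate simultaneously.

Each user encodes a qualifying triple $(i,j,w_{ij})$ as a nonzero word of O(L) bits, or uses the zero word if it has none. The maximum word is passed up a binary tournament on the ranks and then passed back down. This takes O(L²) steps.

By Lemma 3, there are O(UL) executions of line 3. Line 5 is therefore reached within a deterministic number $T_0=O(UL^4/\lambda)$ of slots.

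*Regret.* The first $T_0$ slots cost at most $T_0\mu^*$. If ranking succeeds, rounding and Lemma 3 leave the ideal assignment within $3U2^{-J}\le3U/n$ of $\mu^*$. That assignment is independent of the stationary channel states, so the remaining slots cost at most 3U. The two failure events cost at most nU(1/(nK)+1/(nU)) ≤ 2 ≤ U. ∎

## Appendix E: Proof of Theorem 4

Call a channel *acceptable* to j if $G^{i,j}=1$. Let ν be the size of a largest matching to acceptable channels, so that $\mu^*=\pi\nu$. We may assume ν ≥ 1.

**The policy.** In each round, every unseated user requests a uniform acceptable channel, if it has one. The round has one step for each parity and each s = 0,…,⌈log₂U⌉. In such a step:

- For each channel i of the current parity, a user seated on i enters cell i.
- Each unseated requester of such a channel i enters cell i with probability $2^{-s}$, and becomes seated on i if alone.
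- Everyone else waits in cell 1 or 2, whichever has the other parity.

Run as many rounds as fit into n/2 slots. Their number R satisfies R ≥ max{1, cλn/L²}. Afterwards, seated users stay on their channels. Unseated users select channel 1 in odd slots and channel 2 in even slots.

**One round of the ideal run.** A vacant channel with k ≥ 1 requesters is filled with probability at least 1/(2e), by the step with s = ⌈log₂k⌉.

Put $D=\min\{\nu/4,\sqrt{\nu R}\}$, and suppose at most D users are seated. In a fixed maximum matching, at least ν−2D ≥ ν/2 pairs consist of an unseated user and a vacant channel. One of two cases holds.

- At least ν/4 of these users have at most 4D acceptable channels. Each requests its own partner with probability at least 1/(4D). The expected number of distinct vacant channels requested is then at least ν/(16D) ≥ D/(16R).
- At least ν/4 ≥ D of them have more than 4D acceptable channels. Expose the requests of ⌈D⌉ such users in turn. Each avoids the occupied channels and the earlier exposed requests with probability at least 1/2. The expected number is then at least D/2.

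In both cases, the round seats at least D/(32eR) users in expectation.

**All rounds.** Let M be the final number of seated users. Seats are never lost, so $\mathbb EM\ge\frac{D}{32e}\mathbb P(M\le D)$. Also $\mathbb EM\ge D\,\mathbb P(M>D)$. Hence $\mathbb EM\ge D/(64e)$.

Each seated user is alone in at least n/8 of the remaining slots. The ideal seating therefore earns at least πnD/(512e) in expectation.

By (12), blind cells reduce this by at most ν/K ≤ 4D. Since $p_i\le2\pi_i$, both cases of Condition 1 give πn ≥ λn/2 ≥ CL²/2. For large C, the reduction is at most half of the preceding lower bound. Finally, $D\ge\nu\min\{1/4,\sqrt{R/U}\}$, which proves the theorem. ∎
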